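# THE EXACT ORDER OF THE DIFFERENCE BETWEEN *L*- AND *M*-ESTIMATORS IN LINEAR MODELS OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an *M*-estimator can match an *L*-estimator formed by integrating regression quantiles against a trimmed probability measure $\nu$. The errors are i.i.d. with a positive Lipschitz density, which may be asymmetric. The fixed design satisfies a bound on the joint leverage of subsets of observations, and $2\le p\le h_0n$ for a small constant $h_0$. Unless $\nu$ is a point mass, the slopes of the *L*-estimator and its classical *M*-counterpart differ, in truncated root mean square, by the exact order $(p/n)^{3/4}Q^{1/2}$. Here $Q$ is the probability that two independent draws from $\nu$ lie within $(p/n)^{1/2}$ of each other. No non-random monotone score that is centred and constant outside a fixed interval improves this order, even if it is tuned to the design and the error distribution. The order is $p/n$ if $\nu$ has a square integrable density and $(p/n)^{3/4}$ if $\nu$ has an atom. In this setting, therefore, asymptotic equivalence holds if and only if $p/n\to0$. The main step is a Bahadur representation for integrated regression quantiles whose remainder has the same bound, with no logarithmic factor.

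*Key words and phrases:* Asymptotic equivalence, Bahadur representation, increasing dimension, regression quantiles, reverse martingale.

## 1. Introduction

Suppose that
$$Y_j=x_j'\theta+Z_j,\qquad 1\le j\le n, \tag{1.1}$$
where the known vectors $x_j\in\mathbb R^p$ have first coordinate one and are standardised so that $n^{-1}\sum x_jx_j'=I$. The errors are independent copies of a variable $Z$ with distribution function $F$ and density $f$. Neither symmetry nor moments are assumed. Write $e_1=(1,0,\dots,0)'$, and let $\Pi=I-e_1e_1'$ be the projection onto the slope coordinates. The dimension may depend on $n$, and we put $h=p/n$.

Fix $0<\alpha<1/2$ and let $\mathcal P$ be the set of probability measures on $[\alpha,1-\alpha]$. The regression quantile $\hat\beta(\tau)$ of Koenker and Bassett (1978) minimises $\sum(Y_j-x_j'b)\{\tau-I(Y_j<x_j'b)\}$. For $\nu\in\mathcal P$, the *L*-estimator of Koenker and Portnoy (1987) is
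$$\lambda_\nu=\int\hat\beta(\tau)\,d\nu(\tau).$$
With $q_\tau=F^{-1}(\tau)$, define
$$\psi_\tau(z)=\frac{\tau-I(z<q_\tau)}{f(q_\tau)},\qquad \psi_\nu=\int\psi_\tau\,d\nu(\tau),\qquad \rho_\nu(z)=\int_0^z\psi_\nu(y)\,dy .$$
The related *M*-estimator $\mu_\nu$ minimises $\sum\rho_\nu(Y_j-x_j'b)$. When a minimiser is not unique we take the lexicographically smallest one.

Every non-constant, non-decreasing, right continuous score $\psi$ with $E\psi(Z)=0$ and with $d\psi$ supported in $[q_\alpha,q_{1-\alpha}]$ is a multiple of some $\psi_\pi$, $\pi\in\mathcal P$. The estimators $\mu_\pi$ are thus all the *M*-estimators with such scores.

The correspondence between $\nu$ and $\psi_\nu$ goes back to Jaeckel (1971) for location; see also Jurečková (1986). Jurečková and Welsh (1990) carried it over to regression slopes under asymmetric errors. For fixed $p$ they showed that a one-step *L*-estimator and the related *M*-estimator differ by $O_p(n^{-1})$ for regular weight functions, and by $O_p(n^{-3/4})$ when there are point masses. They mention $\lambda_\nu$ but do not treat it. Their results raise three questions. What feature of the weights governs the order? Could a better chosen score reduce it? For how many parameters do the two classes remain equivalent?

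We answer these questions for $\lambda_\nu$. Put
$$Q_\nu(\varepsilon)=(\nu\otimes\nu)\{|\tau_1-\tau_2|\le\varepsilon\},\qquad r_\nu=h^{3/4}Q_\nu(h^{1/2})^{1/2}, \tag{1.2}$$
and, since the estimators need not have moments, let $\|\xi\|_*=\{E\min(1,|\xi|^2)\}^{1/2}$. Suppose that the two conditions of Section 2 hold, that $\nu$ is not a point mass and that $2\le p\le h_0n$. Theorem 5.1 states that
$$c\,r_\nu\le\inf_{\pi\in\mathcal P}\|\Pi(\lambda_\nu-\mu_\pi)\|_*\le\|\Pi(\lambda_\nu-\mu_\nu)\|_*\le C\,r_\nu . \tag{1.3}$$
The estimation error itself has order $h^{1/2}$. Equivalence therefore holds whenever $p/n\to0$, however slowly, and it fails for every score in the class when $p/n$ tends to a small positive limit.

For fixed $p$, the first order theory of $\lambda_\nu$ is due to Koenker and Portnoy (1987) and Gutenbrunner and Jurečková (1992). Second order results for individual *M*-estimators include Arcones (1996) and Omelka (2010). Portnoy (2012) showed that Gaussian approximations to regression quantiles can be much more accurate than the Bahadur remainder suggests.

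Growing dimension was studied by Huber (1973), Mammen (1989), Welsh (1989) and He and Shao (2000), among others. The remainder bounds known to us for regression quantiles are at best $(p/n)^{3/4}$ times a power of $\log n$; see Belloni et al. (2019), Pan and Zhou (2021) and Luo and Zhou (2026). Integrating such a bound over $\tau$ cannot give the order $p/n$, and the logarithm excludes part of the range $p=o(n)$.

When $p$ is proportional to $n$, *M*-estimators have non-classical limits (El Karoui et al. (2013), Donoho and Montanari (2016), Lei et al. (2018)). Zhou et al. (2020) compare the risks of averaged and composite penalised quantile estimators in that regime. We know of no earlier result that gives the exact order of the difference in growing dimension, or a lower bound that is uniform in the score.

The formula (1.2) has a simple explanation. A single regression quantile has a remainder of order $h^{3/4}$, and the remainders at levels further apart than $h^{1/2}$ are nearly uncorrelated. To prove this we approximate them by reverse martingale differences in $\tau$. The argument rests on Koenker and Bassett's observation that a regression quantile does not change when an observation moves without crossing it. Martingales indexed by the quantile level appear in censored quantile regression (Peng and Huang (2008)), and leave-one-out arguments are central to El Karoui et al. (2013). The lower bound uses a structural difference between the classes: errors in separated parts of the distribution interact at second order in an *M*-estimator, but not in an *L*-estimator.

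Section 2 contains the conditions and some elementary bounds. Sections 3 and 4 treat *M*- and *L*-estimators in turn, and (1.3) is proved in Section 5.

## 2. Notation and conditions

The following conditions are in force throughout.

CONDITION. (X) For some constant $K$ and every non-empty $S\subset\{1,\dots,n\}$, the largest eigenvalue of $\sum_{j\in S}x_jx_j'$ is at most $K\{p+|S|\log(en/|S|)\}$.

(F) The density $f$ is positive and Lipschitz on $\mathbb R$, and hence bounded.

Condition (X) holds for bounded designs of fixed dimension. It also holds with probability tending to one, after standardisation, when the rows are drawn independently from an isotropic distribution with bounded sub-Gaussian norm and $h$ is small. This follows from Theorem 5.39 of Vershynin (2012) and a union bound over $S$.

We always assume that $h\le h_0$. The positive constants $c$, $C$ and $h_0$ depend only on $K$, $F$ and $\alpha$, except in Section 5, where they may also depend on $\nu$. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_k$ for the $L^k$ norm. Put $\ell=\log(e/h)$ and note that $p\ell\ge\log(en)$.

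A subscript $\tau$ stands for the point mass at $\tau$, so $\mu_\tau=\hat\beta(\tau)-q_\tau e_1$. Subscripts $\nu$ and $\tau$ are dropped when they are clear. By equivariance we take $\theta=0$ in all lemmas and proofs.

Let $H_{ij}=x_i'x_j/n$ and $h_j=H_{jj}$, and let $\tilde H_{ij}=x_i'\Pi x_j/n$ and $\tilde h_j=\tilde H_{jj}$. Both matrices are projections, and $|H_{ij}|$ and $|\tilde H_{ij}|$ are at most $(h_i+h_j)/2$. We repeatedly use
$$\Big|n^{-1}\sum x_ja_j\Big|^2\le n^{-1}\sum a_j^2 .$$
Define
$$\Gamma(g)=n^{-1}\sum g(Z_j)x_jx_j',\qquad U_\nu=n^{-1}\sum x_j\psi_\nu(Z_j)=\Gamma(\psi_\nu)e_1 .$$
Call a set of indices *small* if it has at most $2p/\ell$ elements.

LEMMA 2.1. *Let $u$ be a unit vector.*

(a) *We have $\max h_j\le2K\ell h\le1/2$, and $n^{-1}\sum h_j^k\le C_kh^k$ for $k\ge1$.*

(b) *If $S$ is small, then $|\sum_Sx_jx_j'|\le Cp$, $\sum_S|x_j'u|\le Cp$ and $\sum_Sh_j\le Cph$.*

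(c) *The set $S(u)=\{j:|x_j'u|>\ell\}$ has fewer than $p/\ell$ elements. Moreover $\sum_{j\notin S(u)}(x_j'u)^4\le Cn$ and $\sum_j|x_j'u|\ge cn$.*

(d) *If $|g|\le1$ and $Eg(Z)=0$, then $P\{|\Gamma(g)|>C((p+t)/n)^{1/2}\}\le e^{-t}$ for $t\ge0$.*

PROOF. The first claim in (a) is (X) for singletons. The trace of $\sum_Sx_jx_j'$ is at most $\min(p,|S|)$ times its norm. Hence the $i$-th largest $h_j$ is at most $2Kh\log(en/i)$, which gives the moments. Part (b) follows from (X), the Cauchy–Schwarz inequality and the same trace bound.

By (X), the $i$-th largest $(x_j'u)^2$ is at most $K\{p/i+\log(en/i)\}$. This is at most $3K\ell<\ell^2$ for $i\ge p/\ell$, and at most $2K\log(en/i)$ for $i\ge p$. Since $p\ell^4\le Cn$, the first two claims in (c) follow. By (b), $\sum_{j\notin S(u)}(x_j'u)^2\ge n/2$, so Hölder's inequality gives the third.

For (d), the indices in $S(u)$ contribute at most $Ch$ to $u'\Gamma(g)u$. Apply Hoeffding's inequality and (c) to the others, and take a union bound over a $1/4$-net of at most $9^p$ unit vectors. □

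In particular, $\|U_\nu\|_k\le C_kh^{1/2}$. Next put
$$m_\nu(t)=-E\psi_\nu(Z-t)=\int\frac{F(q_\tau+t)-\tau}{f(q_\tau)}\,d\nu(\tau),\qquad N_\nu(t)=m_\nu(t)-t .$$
By (F), $N_\nu$ has a bounded Lipschitz derivative, and both vanish at zero. Thus $|N_\nu(t)|\le C\min(t^2,|t|)$, and Lemma 2.1(b), (c) give
$$n^{-1}\sum N_\nu(x_j'b)^2\le C(|b|^2+h)^2,\qquad b\in\mathbb R^p . \tag{2.1}$$

The next lemma relates $Q_\nu$ to the smoothness of the score.

LEMMA 2.2. (a) *For $k\ge1$, $Q(k\varepsilon)\le5kQ(\varepsilon)$. Hence $Q(\varepsilon)\ge\varepsilon/5$ for $\varepsilon\le1$, and $ch\le r_\nu\le h^{3/4}$.*

(b) *The increment $\Delta(z)=\psi_\nu(z+\varepsilon)-\psi_\nu(z)$ satisfies*
$$\sup\Delta^2\le CQ(\varepsilon),\qquad \int\Delta\le C\varepsilon,\qquad c\varepsilon Q(\varepsilon)\le\int\Delta^2\le C\varepsilon Q(\varepsilon).$$

(c) *If $\{T_\tau\}$ is a measurable process with $\|T_\tau\|_3\le s$ for all $\tau$, then*
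$$E\int\Big[\int\{\psi_\tau(y-T_\tau)-\psi_\tau(y)\}\,d\nu(\tau)\Big]^2dy\le CsQ(s).$$

PROOF. Let $a_i$ be the masses of consecutive intervals of length $\varepsilon$. Then $\sum a_i^2\le Q(\varepsilon)$ and $Q(k\varepsilon)\le(2k+3)\sum a_i^2$, which proves (a).

The map $\tau\mapsto q_\tau$ is bi-Lipschitz on $[\alpha,1-\alpha]$, and $\Delta(z)$ is comparable to $\nu\{\tau:z<q_\tau\le z+\varepsilon\}$. By Fubini's theorem, $\int\Delta^2$ is comparable to $\iint(\varepsilon-|q_{\tau_1}-q_{\tau_2}|)_+\,d\nu\,d\nu$. Part (b) now follows from (a).

For (c), expand the square. Put $a=q_{\tau_1}-q_{\tau_2}$ and $T=\max(|T_{\tau_1}|,|T_{\tau_2}|)$. The integral over $y$ for the pair $(\tau_1,\tau_2)$ is at most $CTI(2T\ge|a|)$, whose mean is at most $Cs\min(1,s^2/a^2)$. Sum over the dyadic ranges of $|a|/s$ and use (a). □

## 3. Representations for *M*-estimators

We begin with a uniform linearity result whose error reflects the smoothness of the score.

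LEMMA 3.1. *Fix $\nu\in\mathcal P$ and $h\le\varepsilon\le1$. Let either $\tilde Z_j=Z_j$ for all $j$, or $\tilde Z_j=Z_j+h_j\psi(Z_j)$ for all $j$, and put $\tilde m_j(t)=-E\psi(\tilde Z_j-t)$. With probability at least $1-n^{-30}$,*
$$\Big|n^{-1}\sum x_j\{s_j+m(x_j'b_1)-\psi(\tilde Z_j-x_j'b_2)-\tilde m_j(x_j'b_2)\}\Big|\le\ell^3\{h\varepsilon Q(\varepsilon)\}^{1/2}$$
*for all $b_1,b_2$ in the unit ball with $|b_1-b_2|\le\varepsilon$ and all subgradients $s_j\in\partial\rho(Z_j-x_j'b_1)$.*

PROOF. Let $\psi^+(z)$ and $\psi^-(z)$ be the averages of $\psi$ over $[z,z+h^2]$ and $[z-h^2,z]$. They enclose $\partial\rho(z)$ and have Lipschitz constant at most $Ch^{-2}$. For a unit vector $u$, put $a_j=x_j'u$ and
$$\Phi_j=(a_j)_+\{\psi^+(Z_j-x_j'b_1)-\psi^-(\tilde Z_j-x_j'b_2)\}+(-a_j)_+\{\psi^+(\tilde Z_j-x_j'b_2)-\psi^-(Z_j-x_j'b_1)\}.$$
Since $\psi$ is non-decreasing, $\tilde Z_j$ has a density bounded by $\sup f$. The inner product of $u$ with the vector in the lemma is therefore at most
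$$n^{-1}\sum(\Phi_j-E\Phi_j)+Ch^2 .$$
This average has Lipschitz constant at most $Ch^{-2}$ in $(u,b_1,b_2)$. At a further cost of $Ch^2$, we may restrict it to an $h^4$-net of at most $e^{Cp\ell}$ admissible triples.

Fix a triple, let $v$ be a unit vector parallel to $b_1-b_2$, and put $w_j=1+|x_j'v|+h_j/h$. Then $|\Phi_j|$ is at most $|a_j|$ times the increment of $\psi$ over an interval of length $C\varepsilon w_j$ centred at $Z_j-x_j'b_1$. By Lemma 2.2,
$$\Phi_j^2\le Ca_j^2w_jQ(\varepsilon),\qquad E\Phi_j^2\le Ca_j^2w_j^2\,\varepsilon Q(\varepsilon).$$
On the small set $S(u)\cup S(v)$, both $\sum a_j^2$ and $\sum w_j$ are at most $Cp$. These indices contribute at most $ChQ(\varepsilon)^{1/2}$ to the average.

For the other indices, $|a_j|\le\ell$ and $w_j\le C\ell$. By Bernstein's inequality they contribute at most $C\ell^{5/2}\{h\varepsilon Q(\varepsilon)\}^{1/2}$, simultaneously over the net, with probability at least $1-e^{-30p\ell}$. Since $\{h\varepsilon Q(\varepsilon)\}^{1/2}\ge ch^{3/2}$, the lemma follows for small $h_0$. □

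The second order approximation to $\mu_\nu$ uses leave-one-out fitted values. Define
$$t_{j\nu}=\sum_{i\ne j}H_{ji}\psi_\nu(Z_i),\qquad \eta_{j\nu}=\psi_\nu(Z_j-t_{j\nu})+m_\nu(t_{j\nu}),\qquad V_\nu=n^{-1}\sum x_j\eta_{j\nu}.$$
Then $\|t_{j\nu}\|_k\le C_kh_j^{1/2}$, and $\eta_{j\nu}$ has mean zero given the errors other than $Z_j$.

LEMMA 3.2. *For $i\ne j$ and $\nu,\pi\in\mathcal P$,*
$$|E\eta_{i\nu}\eta_{j\pi}|\le CH_{ij}^2 . \tag{3.1}$$
*Moreover, $\|V_\nu-U_\nu\|_2+\|\int V_\tau\,d\nu(\tau)-U_\nu\|_2\le Cr_\nu$.*

PROOF. Obtain $\eta_i^\circ$ from $\eta_{i\nu}$ by deleting the $j$-th term of $t_{i\nu}$. Obtain $\eta_j^\circ$ from $\eta_{j\pi}$ by deleting the $i$-th term of $t_{j\pi}$. The conditional centring gives
$$E\eta_{i\nu}\eta_{j\pi}=E(\eta_{i\nu}-\eta_i^\circ)(\eta_{j\pi}-\eta_j^\circ).$$
Condition on all errors except $Z_i$ and $Z_j$. By monotonicity and Lemma 2.2(b), the modulus of the first factor is bounded by a function of $Z_i$ alone, with mean at most $C|H_{ij}|$. The second factor has a similar bound in $Z_j$. This proves (3.1).

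Let $\zeta_j$ be $\eta_{j\nu}-\psi_\nu(Z_j)$ or $\int\eta_{j\tau}\,d\nu-\psi_\nu(Z_j)$. Since $n^{-1}\sum_{i,j}(h_i+h_j)H_{ij}^2=2n^{-1}\sum h_j^2\le Ch^2$, it follows from (3.1) that
$$E\Big|n^{-1}\sum x_j\zeta_j\Big|^2=n^{-1}\sum h_jE\zeta_j^2+O(h^2). \tag{3.2}$$
Apply Lemma 2.2(c) with $T_\tau=t_{j\nu}$ or $T_\tau=t_{j\tau}$, both of which are independent of $Z_j$. This gives $E\zeta_j^2\le C(1+h_j/h)h^{1/2}Q(h^{1/2})$, and Lemma 2.1(a) completes the proof. □

It is convenient to work with the truncated vector
$$\bar\mu_\nu=\mu_\nu I(|\mu_\nu|\le\ell h^{1/2}).$$

THEOREM 3.1. *Suppose that* (X) *and* (F) *hold and $p\le h_0n$. For every $\nu\in\mathcal P$,*
$$\|\mu_\nu-\theta-V_\nu\|_*\le Ch+h^{1/20}r_\nu,\qquad \|\mu_\nu-\theta-U_\nu\|_*\le Cr_\nu .$$
*For $\theta=0$, the same bounds hold for $\bar\mu_\nu$ in $\|\cdot\|_2$.*

PROOF. We work outside an event of probability at most $Cn^{-30}$. Put $\varepsilon_0=\ell h^{1/2}/2$ and $\varepsilon_1=\ell^4h^{3/4}$. Lemma 2.1(d) gives $|U|\le\varepsilon_0/4$. By (2.1) and Lemma 3.1, with $\tilde Z_j=Z_j$ and $b_2=0$,
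$$\Big|n^{-1}\sum x_js_j-U+b\Big|\le\varepsilon_1 \tag{3.3}$$
whenever $|b|\le\varepsilon_0$ and $s_j\in\partial\rho(Z_j-x_j'b)$. On the sphere $|b|=\varepsilon_0$ we therefore have
$$b'n^{-1}\sum x_js_j\le-\varepsilon_0^2/2. \tag{3.4}$$
Convexity implies $|\mu|\le\varepsilon_0$. At $\mu$ there are subgradients with $\sum x_js_j=0$, so (3.3) gives $|\mu-U|\le\varepsilon_1$. As $U$ and $\bar\mu$ are bounded on the exceptional event,
$$\|\bar\mu-U\|_4\le2\ell^4h^{3/4},\qquad \|\bar\mu\|_4\le Ch^{1/2}. \tag{3.5}$$

Now apply Lemma 3.1 with $\varepsilon=\varepsilon_1\le h^{1/2}$, $b_1=\mu$, $b_2=U$ and $\tilde Z_j=Z_j+h_j\psi(Z_j)$. Here $\tilde Z_j-x_j'U=Z_j-t_j$. Writing $\xi_j=\tilde m_j(x_j'U)-m(t_j)$, we obtain
$$\Big\|\bar\mu-V-n^{-1}\sum x_j\{\xi_j-N(x_j'\bar\mu)\}\Big\|_2\le C\ell^5h^{1/8}r_\nu . \tag{3.6}$$
Since $|\xi_j|\le Ch_j$, the average in (3.6) has $L^2$ norm at most $Ch$, by (2.1) and (3.5). This proves the first bound. The second follows from Lemma 3.2. □

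## 4. Representations for *L*-estimators

Integrating Theorem 3.1 over $\tau$ gives only the order $h^{3/4}$. The next three lemmas provide the cancellation needed to reach $r_\nu$. In them, $\tau$ is fixed and $\sigma_j\in\{-1,0,1\}$ is the sign of the residual $Z_j-x_j'\hat\beta$. The $\sigma$-field generated by $\hat\beta$ and these signs is denoted by $\mathcal G$. Optimality provides numbers $a_j$, which we choose measurably, such that
$$\sum x_j(\tau-a_j)=0,\qquad I(\sigma_j<0)\le a_j\le I(\sigma_j\le0). \tag{4.1}$$

LEMMA 4.1. (a) *There are $-\infty\le A_j\le B_j\le\infty$, not depending on $Z_j$, such that $x_j'\hat\beta$ is the median of $A_j$, $Z_j$ and $B_j$.*

(b) *Almost surely exactly $p$ residuals vanish. Given $\mathcal G$, the errors with $\sigma_j\ne0$ are independent, and $Z_j$ has the law $F$ conditioned on the half-line $\{z:\sigma_j(z-x_j'\hat\beta)>0\}$.*

PROOF. Suppose observations with non-zero residuals are moved without changing the signs of those residuals. Near $\hat\beta$ the objective changes by a constant. For a convex objective, being the lexicographically smallest minimiser is a local property, so $\hat\beta$ is unchanged.

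It follows that the values of $Z_j$ giving a negative residual form a half-line $(-\infty,A_j)$, possibly empty, on which the fitted value is $A_j$. The same argument gives $(B_j,\infty)$, and in between the residual vanishes. This proves (a).

The rows with zero residual span $\mathbb R^p$. Otherwise the objective would be constant on a segment having $\hat\beta$ in its interior. As $F$ has a density, almost surely no $p+1$ residuals vanish.

Fix a sign pattern with zero set $S$. On the event that this pattern occurs, $\hat\beta$ is a linear function of $(Z_j)_{j\in S}$. By the first paragraph, the event is described by a condition on $(Z_j)_{j\in S}$ together with the separate half-line conditions for $j\notin S$. Part (b) follows. □

Conditioning on $\mathcal G$ lets us examine the objective about its own minimiser. This avoids a union bound over possible centres, and with it a logarithm.

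LEMMA 4.2. *Let $L(b)=\sum\rho_\tau(Z_j-x_j'b)$ and $Ch\le t\le1$. Outside an event of probability at most $e^{-cnt}$, either $\mu\ne\bar\mu$ or*
$$L(\mu+d)-L(\mu)\ge cnt|d|\qquad\text{for all }|d|\ge t .$$

PROOF. Condition on $\mathcal G$ and suppose $\mu=\bar\mu$. For a unit vector $u$, the positive and negative terms of $\sum(\tau-a_j)x_j'u$ balance. Since only $p$ signs vanish,
$$\alpha\sum|x_j'u|\le2\sum(\sigma_jx_j'u)_++3(pn)^{1/2}.$$
By Lemma 2.1(c), $\sum(\sigma_jx_j'u)_+\ge cn$.

Let $J$ be the set of indices with $\sigma_j\ne0$ and $|x_j'\mu|\le1$. It omits at most $p+n\ell^2h$ indices. By the Cauchy–Schwarz inequality there is therefore a constant $c_0\le1$ such that, for every unit $u$, at least $c_0n$ indices in $J$ have $\sigma_jx_j'u\ge c_0$.

By Lemma 4.1(b), the events $|Z_j-x_j'\hat\beta|\le c_0t/4$, $j\in J$, are independent and have probabilities at least $\gamma=ct$. Thin their indicators to independent Bernoulli variables $\iota_j$ of mean $\gamma$. Let $\phi$ vanish below $c_0/2$, equal one above $c_0$, and be linear in between. Put
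$$T=\sup_{|u|=1}\Big|\sum_{j\in J}(\iota_j-\gamma)\phi(\sigma_jx_j'u)\Big| .$$
Symmetrisation and the contraction principle (Ledoux and Talagrand (1991)) give
$$ET\le C\Big(\gamma\sum|x_j|^2\Big)^{1/2}=C(\gamma np)^{1/2}.$$
For a supremum of sums of independent centred variables bounded by one, with variances at most $v$, Talagrand's inequality states that $P\{T>2ET+C(vy)^{1/2}+Cy\}\le e^{-y}$; see Klein and Rio (2005). Here $v=n\gamma$. Thus, for $t\ge Ch$, we have $T\le c_0n\gamma/2$ with probability at least $1-e^{-cnt}$.

On this event, for each unit $u$, at least $cnt$ indices have both $\sigma_jx_j'u\ge c_0/2$ and a residual of modulus at most $c_0t/4$. By (4.1),
$$f(q)\{L(\mu+tu)-L(\mu)\}\ge\sum_{\sigma_j\ne0}\big(t\sigma_jx_j'u-|Z_j-x_j'\hat\beta|\big)_+\ge cnt^2 .$$
Convexity extends the bound to $|d|\ge t$. □

Put $\delta=h^{2/5}$, and let $E_\tau^\pm$ denote conditional expectation given $\max(Z_j,q_\tau\pm\delta)$, $1\le j\le n$.

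LEMMA 4.3. *The remainder $R_\tau=\bar\mu_\tau-V_\tau$ satisfies*
$$\|R_\tau-E_\tau^-R_\tau\|_2+\|E_\tau^+R_\tau\|_2\le Ch .$$

PROOF. Write $O_2(h)$ for a vector whose $L^2$ norm is at most $Ch$. Put $\chi(z)=I(z\le q+\delta)/F(q+\delta)$ and $\chi_j=\chi(Z_j)$. Call $j$ *remote* if $|x_j'\mu|>\delta/2$. When $\mu=\bar\mu$, the remote indices lie in $S(\mu/|\mu|)$, because $\ell^2h^{1/2}\le\delta/2$.

*Step 1: the vector $V$.* Markov's inequality gives
$$n^{-1}\sum P(|t_j|>\delta/2)\le Cn^{-1}\sum(h_j/\delta^2)^{10}\le Ch^2 .$$
Truncating each $t_j$ at $\pm\delta/2$ therefore changes $V$ by $O_2(h)$, and makes it a function of the $\max(Z_j,q-\delta)$. Hence $V-E^-V=O_2(h)$.

If $|t_j|\le\delta/2$, the mean of $\eta_j-\psi(Z_j)$, given the other errors and $\max(Z_j,q+\delta)$, is $(1-\chi_j)m(t_j)$. Also $|m(t_j)-x_j'U|\le C(t_j^2+h_j)$. By Lemma 2.1(d),
$$E^+(V-U)=-E^+\{\Gamma(\chi-1)U\}+O_2(h)=O_2(h).$$

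*Step 2: $\bar\mu-E^-\bar\mu=O_2(h)$.* Redraw the errors lying below $q-\delta$ independently from their conditional law. Let $L^*$ and $\mu^*$ be the resulting objective and estimator, and suppose that $\mu=\bar\mu$ and $\mu^*=\bar\mu^*$.

An index that is remote for neither estimator contributes equally to $L(\mu^*)-L(\mu)$ and to $L^*(\mu^*)-L^*(\mu)$. The latter difference is non-positive, and the remaining indices form a small set. Consequently
$$L(\mu^*)-L(\mu)\le Cp|\mu^*-\mu| .$$
For a large enough $C$ and $Ch\le t\le1$, Lemma 4.2 now gives $P(|\bar\mu^*-\bar\mu|\ge t)\le e^{-cnt}+Cn^{-30}$. Thus
$$\|\bar\mu-E^-\bar\mu\|_2\le\|\bar\mu-\bar\mu^*\|_2\le Ch .$$

*Step 3: $E^+(\bar\mu-U)=O_2(h)$.* Under $E^+$, the errors indexed by $J=\{j:Z_j\le q+\delta\}$ are independent with distribution function $G=\min\{1,F/F(q+\delta)\}$. Let $\omega_j$ be the conditional probability that $j$ is remote. For $j\in J$, let $\gamma_j$ be the conditional expected length of
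$$[A_j,B_j]\cap[q-\delta/2,q+\delta/2],$$
and put $\gamma_j=0$ otherwise.

For $j\in J$, Lemma 4.1(a) shows that both $E^+a_j$ and $E^+G(q+x_j'\mu)$ lie between $E^+G(A_j)$ and $E^+G(B_j)$. The gap between these bounds is the conditional probability of a zero residual, which is at most $\omega_j+C\gamma_j$. Hence
$$E^+\{a_j-I(Z_j<q)\}=f(q)\chi_jE^+m(x_j'\mu)+O(\omega_j+\gamma_j). \tag{4.2}$$
This also holds for $j\notin J$, since then $\chi_j=0$, and $a_j=0$ unless $j$ is remote. By Lemma 2.1(b),
$$\sup_{|u|=1}n^{-1}\sum\omega_j|x_j'u|\le Ch+E^+I(\mu\ne\bar\mu). \tag{4.3}$$

To bound the $\gamma_j$, let $g_j$ be $I(Z_j>q+\delta/2)$ minus its conditional mean, for $j\in J$. These variables are conditionally independent with variances at most $C\delta$. The conditional covariance of $g_j$ with $I(Z_j>y)$ is non-negative for every $y$, and is at least $c\delta$ for $|y-q|\le\delta/2$.

Integrate this covariance against the derivative in $Z_j$ of $x_j'\mu$ truncated at $\pm n^{1/2}$. By Lemma 4.1(a),
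$$c\delta\gamma_j\le x_j'E^+(g_j\bar\mu)+2n^{1/2}E^+I(\mu\ne\bar\mu).$$
Now $|x_j'E^+(g_jU)|\le C\delta h_j$, while Bessel's inequality gives
$$\sum_{j\in J}|E^+\{g_j(\bar\mu-U)\}|^2\le C\delta E^+|\bar\mu-U|^2 .$$
Using $|x_j|^2\le Cp\ell$ and (3.5), we obtain
$$n^{-1}\sum E\gamma_j^2\le Ch^2+C\ell^9h^{5/2}/\delta\le Ch^2 . \tag{4.4}$$

By (4.1), $f(q)U=n^{-1}\sum x_j\{a_j-I(Z_j<q)\}$. Combining (4.2)–(4.4) with (2.1), (3.5) and Lemma 2.1(d) yields
$$E^+U=E^+\{\bar\mu+\Gamma(\chi-1)\bar\mu\}+O_2(h)=E^+\bar\mu+O_2(h).$$
The three steps together prove the lemma. □

Put $T_L=\int q_\tau\,d\nu(\tau)$ and $\bar\lambda_\nu=\int\bar\mu_\tau\,d\nu(\tau)$.

THEOREM 4.1. *Suppose that* (X) *and* (F) *hold and $p\le h_0n$. For every $\nu\in\mathcal P$,*
$$\Big\|\lambda_\nu-\theta-T_Le_1-\int V_\tau\,d\nu(\tau)\Big\|_*\le Ch+h^{1/20}r_\nu$$
*and*
$$\Big\|\lambda_\nu-\theta-T_Le_1-n^{-1}\sum x_j\psi_\nu(Z_j)\Big\|_*\le Cr_\nu .$$
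*For $\theta=0$, the same bounds hold in $\|\cdot\|_2$ with $\bar\lambda_\nu$ in place of $\lambda_\nu-T_Le_1$.*

PROOF. We first remove the truncation. The bound (3.4) holds simultaneously at all levels of a grid of mesh $h$, outside an event of probability at most $n^{-20}$. Changing $\tau$ by at most $h$ changes the normalised subgradient of the regression quantile objective by at most $h$, and changes $q_\tau$ by at most $Ch$. Since $h$ is much smaller than $\varepsilon_0$, convexity gives $|\mu_\tau|\le\varepsilon_0+Ch\le\ell h^{1/2}$ for every $\tau$. Hence
$$P(\lambda_\nu-T_Le_1\ne\bar\lambda_\nu)\le n^{-20}. \tag{4.5}$$

Let $D_\tau=E_\tau^-R_\tau-E_\tau^+R_\tau$. Lemma 4.3 gives $\|R_\tau-D_\tau\|_2\le Ch$, and (3.6) gives $\|D_\tau\|_2\le C\ell^5h^{7/8}$.

Suppose that $q_{\tau_2}-q_{\tau_1}\ge2\delta$. Then $D_{\tau_2}$ is a function of the variables $\max(Z_j,q_{\tau_1}+\delta)$, whereas $E_{\tau_1}^+D_{\tau_1}=0$. Thus $ED_{\tau_1}'D_{\tau_2}=0$. By Lemma 2.2(a),
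$$\Big\|\int D_\tau\,d\nu\Big\|_2^2\le C\ell^{10}h^{7/4}Q(C\delta)\le C\ell^{10}h^{3/20}r_\nu^2\le h^{1/10}r_\nu^2 .$$
This proves the first bound, and Lemma 3.2 gives the second. □

If $\nu$ has a square integrable density, then $Q_\nu(\varepsilon)=O(\varepsilon)$ and the remainder is $O_p(p/n)$. When also $p^2/n\to0$, it is $o_p(n^{-1/2})$ in Euclidean norm. Lindeberg's theorem then shows that $n^{1/2}u'(\lambda_\nu-\theta-T_Le_1)$ is asymptotically $N(0,E\psi_\nu(Z)^2)$ for every sequence of unit vectors $u$.

## 5. Asymptotic relations

Let $p\ge2$, fix $\nu\in\mathcal P$, and put $d(\pi)=\|\Pi(\lambda_\nu-\mu_\pi)\|_*$. By (4.5) and the proof of Theorem 3.1,
$$d(\pi)=\|\Pi(\bar\lambda_\nu-\bar\mu_\pi)\|_2+O(n^{-10}). \tag{5.1}$$
The first lemma supplies the lower bound when $r_\nu$ is much larger than $h$. It also shows that a competing score cannot gain by being rougher than $\psi_\nu$.

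LEMMA 5.1. *If $\nu$ is not a point mass and $d(\pi)\le h^{3/4}$, then*
$$E\{\psi_\nu(Z)-\psi_\pi(Z)\}^2\le Ch^{1/2},\qquad d(\pi)\ge c(r_\nu+r_\pi)-Ch .$$

PROOF. We have $\|\Pi(U_\nu-U_\pi)\|_2^2=n^{-1}(p-1)E\{\psi_\nu(Z)-\psi_\pi(Z)\}^2$, so the first claim follows from Theorems 3.1 and 4.1. By compactness, $\inf_\tau E|\psi_\tau(Z)-\psi_\nu(Z)|>0$. Hence, for small $h_0$,
$$\inf_\tau E|\psi_\tau(Z)-\psi_\pi(Z)|\ge c. \tag{5.2}$$

Put $\zeta_j=\int\eta_{j\tau}\,d\nu-\eta_{j\pi}$. As in (3.2),
$$\Big\|\Pi\Big(\int V_\tau\,d\nu-V_\pi\Big)\Big\|_2^2=n^{-1}\sum\tilde h_jE\zeta_j^2+O(h^2). \tag{5.3}$$
The average of the $\tilde h_j$ is at least $h/2$. By Lemma 2.1(a), at least $cn$ indices satisfy $h/4\le\tilde h_j\le h_j\le Ch$. Fix such an index, let $A=2+\max_\tau|q_\tau|$, and define
$$T_\tau=t_{j\tau}-t_{j\pi},\qquad \Lambda(y)=\int\psi_\tau(y-T_\tau)\,d\nu(\tau),\qquad B=E\int_{-A}^A(\Lambda-\psi_\pi)^2\,dy .$$
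Up to a term with second moment $O(h)$, $\zeta_j$ equals $(\Lambda-\psi_\pi)(Z_j-t_{j\pi})$. Given the other errors, $Z_j-t_{j\pi}$ has a density bounded below on $[-A,A]$ unless $|t_{j\pi}|>1$. That event has probability $O(h)$. Therefore
$$E\zeta_j^2\ge cB-Ch. \tag{5.4}$$

Since $\psi_\pi$ is not random, $B\ge\int_{-A}^A\operatorname{Var}\Lambda(y)\,dy$. By Chebyshev's inequality, extending this integral to $\mathbb R$ changes it by $O(h)$. For two levels $\tau_1,\tau_2$, put $X_i=q_{\tau_i}+T_{\tau_i}$ and $a=q_{\tau_1}-q_{\tau_2}$. If $X_2^*$ is an independent copy of $X_2$, then
$$2\int\operatorname{Cov}\{I(y<X_1),I(y<X_2)\}\,dy=E|X_1-X_2^*|-E|X_1-X_2| .$$
Because $E(T_{\tau_1}-T_{\tau_2})^2\le Ch|a|$, we have
$$E|X_1-X_2|\le(a^2+Ch|a|)^{1/2}\le|a|+Ch .$$
Symmetrisation, Khintchine's inequality and (5.2) give $E|T_\tau|\ge ch^{1/2}$. Thus, by Jensen's inequality,
$$E|X_1-X_2^*|\ge\max\{|a|,\ ch^{1/2}-|a|\}.$$
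Integrating over the two levels and using Lemma 2.2(a), we find
$$B\ge ch^{1/2}Q_\nu(h^{1/2})-Ch. \tag{5.5}$$

Next, Lemma 2.2(c) gives $\int_{-A}^A(\psi_\nu-\psi_\pi)^2\le2B+Ch^{1/2}Q_\nu(h^{1/2})$. Apply Lemma 2.2(b) to both scores with $\varepsilon=h^{1/2}$. The triangle inequality and (5.5) yield
$$h^{1/2}Q_\pi(h^{1/2})\le C\{B+h^{1/2}Q_\nu(h^{1/2})\}\le C(B+h). \tag{5.6}$$
By (5.4)–(5.6), the right side of (5.3) is at least $c(r_\nu^2+r_\pi^2)-Ch^2$. The second order errors in Theorems 3.1 and 4.1 total at most $Ch+h^{1/20}(r_\nu+r_\pi)$, and the lemma follows. □

When $r_\nu$ has order $h$, Lemma 5.1 gives no lower bound, so we test directly for an interaction. Let $g$ and $k$ be bounded functions with $Eg(Z)=Ek(Z)=0$, supported in disjoint compact intervals $I_1$ and $I_2$. Since $gk=0$,
$$W:=\Pi\Gamma(g)\Gamma(k)e_1=n^{-1}\sum_i\Pi x_ig(Z_i)\kappa_i,\qquad \kappa_i=\sum_{j\ne i}H_{ij}k(Z_j).$$
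For fixed $g$ and $k$, Lemma 2.1(d) gives $\|W\|_4=O(h)$.

LEMMA 5.2. *For fixed $g$ and $k$, $E\bar\lambda_\nu'W=o(h^2)$ as $h\to0$.*

PROOF. We bound $E\bar\mu_\tau'W$ uniformly in $\tau$, with constants depending on $g$ and $k$. One of the two intervals, call it $I$, lies at distance at least $c$ from $q_\tau$. Let $S=\{j:x_j'\hat\beta(\tau)\in I\}$. When $\mu_\tau=\bar\mu_\tau$, this set is small and
$$c^2|S|\le\sum_S(x_j'\mu_\tau)^2\le Cp\ell^2h .$$

For $j\notin S$, the half-line in Lemma 4.1(b) either contains $I$ or misses it. Thus whichever of $g$ and $k$ is supported in $I$ has conditional mean zero at $Z_j$, given $\mathcal G$. This is trivially true if the residual vanishes. By conditional independence, we may replace $W$ in $E\bar\mu_\tau'W$ by the vector $W_S$ that retains only the terms in which this function has its index in $S$.

Work on the event $\mu_\tau=\bar\mu_\tau$, outside which $\bar\mu_\tau=0$. If $I=I_2$, Lemma 2.1(b) gives
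$$|W_S|\le C|\Gamma(g)|\,n^{-1}(p|S|)^{1/2}\le C\ell h^{3/2}|\Gamma(g)| .$$
If $I=I_1$, the same lemma and Hölder's inequality give
$$|W_S|\le Ch^{1/2}(|S|/n)^{3/8}\Big(n^{-1}\sum\kappa_i^8\Big)^{1/8}.$$
Since $|S|/n\le C\ell^2h^2$, $E\kappa_i^8\le Ch_i^4$ and $|\bar\mu_\tau|\le\ell h^{1/2}$, both cases give $|E\bar\mu_\tau'W|\le C\ell^2h^{9/4}$. □

LEMMA 5.3. *If $\nu$ has no atoms, then $g$ and $k$ can be chosen so that*
$$\limsup h^{-2}E\bar\mu_\pi'W<0$$
*along every sequence for which $h\to0$, $r_\pi=O(h)$ and $\psi_\pi\to\psi_\nu$ uniformly.*

PROOF. Let $y_1<y_2$ be the endpoints of the support of $d\psi_\nu$. Take for $I_2$ a neighbourhood of $y_2$ that omits $y_1$. Choose $k$ supported there, with $kf$ smooth, $Ek(Z)=0$ and $Ek(Z)\psi_\nu(Z)=1$.

For a small $\varepsilon>0$, let $I_1=[y_1-\varepsilon,y_1+\varepsilon]$, and let $a>0$ be the increment of $\psi_\nu$ over $I_1$. Choose $gf$ smooth, supported in $I_1$, odd about $y_1$ and between zero and one on the right half, with
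$$\int gf\,d\psi_\nu\ge a/2 .$$
This is possible because $d\psi_\nu$ has no atoms and no mass on the left half. In the rest of the proof, $\psi$, $m$, $N$, $t_j$, $U$, $V$ and $\bar\mu$ refer to $\pi$. Eventually
$$E|g(Z)|\,|\psi(Z)-\psi(y_1)|\le3\varepsilon a. \tag{5.7}$$
Below, the constants $C$ may depend on $k$ but not on $\varepsilon$, while the terms $O(\cdot)$ and $o(\cdot)$ may depend on both.

Put
$$w_l=x_l'W=\sum_{i\ne j}\tilde H_{li}H_{ij}g(Z_i)k(Z_j).$$
Then $n^{-1}\sum Ew_l^2=O(h^2)$. As $r_\pi=O(h)$, (3.6) gives
$$E\bar\mu'W=n^{-1}\sum_lE\{\eta_l+\xi_l-N(x_l'\bar\mu)\}w_l+o(h^2). \tag{5.8}$$
We evaluate the three terms separately.

*The term in $\eta_l$.* Only the summands of $w_l$ that involve $Z_l$ contribute. Let $v_g(t)=Eg(Z)\psi(Z-t)$, and define $v_k$ similarly. Then
$$E\eta_lw_l=\tilde h_lE\{v_g(t_l)\kappa_l\}+\sum_{i\ne l}\tilde H_{li}H_{il}E\{v_k(t_l)g(Z_i)\}.$$
The function $v_g$ has a bounded second derivative, and its derivative at zero is $-\int gf\,d\psi\le-a/2+o(1)$. Also $E\kappa_l=0$ and $Et_l\kappa_l=h_l(1-h_l)\{1+o(1)\}$. Since $n^{-1}\sum\tilde h_lh_l(1-h_l)\ge h^2/8$, the first term has average at most $-ah^2/16+o(h^2)$.

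In the second term, replacing $\psi(Z_i)$ by $\psi(y_1)$ inside $t_l$ makes the expectation zero. As $v_k$ is Lipschitz, (5.7) gives $|Ev_k(t_l)g(Z_i)|\le C\varepsilon a|H_{li}|$. Hence
$$n^{-1}\sum E\eta_lw_l\le-ah^2/16+C\varepsilon ah^2+o(h^2). \tag{5.9}$$

*The term in $\xi_l$.* We have $P\{Z+h_l\psi(Z)<y\}=F(y-h_ls)$ for some $s$ between $\psi(y-Ch_l)$ and $\psi(y+Ch_l)$. Recall that $\psi$ tends uniformly to the continuous function $\psi_\nu$, and that $\max h_l\to0$. It follows, as $t\to0$ along the sequence, that
$$\tilde m_l(t)-m(t)=-h_l\Big\{\int\psi_\nu(q_\tau)\,d\pi(\tau)+o(1)\Big\}.$$
Since $x_l'U=t_l+h_l\psi(Z_l)$,
$$\xi_l=h_l\Big\{\psi(Z_l)-\int\psi_\nu(q_\tau)\,d\pi(\tau)+\epsilon_l\Big\},$$
where the $\epsilon_l$ are bounded and tend to zero in probability uniformly in $l$. Every function of a single error is orthogonal to $w_l$. The Cauchy–Schwarz inequality therefore gives
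$$n^{-1}\sum E\xi_lw_l=o(h^2). \tag{5.10}$$

*The term in $N$.* Theorem 3.1 gives $n^{-1}\sum E(x_l'\bar\mu-t_l)^2=O(h^2)$. Put $\vartheta_l=\min(1,|x_l'\bar\mu|+|t_l|)$. Then
$$|N(x_l'\bar\mu)-N(t_l)|\le C|x_l'\bar\mu-t_l|\vartheta_l,\qquad n^{-1}\sum E\vartheta_l^4=O(h).$$
Separating the indices in $S(W/|W|)$ and using Lemma 2.1(b), (c), we get
$$n^{-1}\sum E\vartheta_l^2w_l^2=O(h\|W\|_2^2+h^{1/2}\|W\|_4^2)=o(h^2).$$
We may thus replace $N(x_l'\bar\mu)$ by $N(t_l)$ in (5.8).

For $i\ne j$, the expectation $EN(t_l)g(Z_i)k(Z_j)$ vanishes if $l\in\{i,j\}$. Otherwise it is unchanged when $N(t_l)$ is replaced by its mixed second difference in $\psi(Z_i)$ and $\psi(Z_j)$, taken about $\psi(y_1)$ and zero. The derivative of $N$ is Lipschitz, so (5.7) gives
$$|EN(t_l)g(Z_i)k(Z_j)|\le C\varepsilon a|H_{li}H_{lj}| .$$
Now $\sum_j|H_{ij}H_{lj}|\le(h_i+h_l)/2$ and $\sum_i|\tilde H_{li}H_{li}|\le h_l$. Consequently
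$$\Big|n^{-1}\sum EN(t_l)w_l\Big|\le C\varepsilon a\,n^{-1}\sum h_l^2\le C\varepsilon ah^2. \tag{5.11}$$
By (5.8)–(5.11), the lemma holds once $\varepsilon$ is fixed small enough. □

We can now prove the main result.

THEOREM 5.1. *Suppose that* (X) *and* (F) *hold and that $\nu\in\mathcal P$ is not a point mass. There are positive constants $c$, $C$ and $h_0$, depending only on $K$, $F$, $\alpha$ and $\nu$, such that for $2\le p\le h_0n$,*
$$c\,r_\nu\le\inf_{\pi\in\mathcal P}\|\Pi(\lambda_\nu-\mu_\pi)\|_*\le\|\Pi(\lambda_\nu-\mu_\nu)\|_*\le\|\lambda_\nu-\mu_\nu-T_Le_1\|_*\le C\,r_\nu ,$$
*where $r_\nu=(p/n)^{3/4}Q_\nu((p/n)^{1/2})^{1/2}$.*

PROOF. The upper bound follows from Theorems 3.1 and 4.1.

If no $c$ and $h_0$ gave the lower bound, there would be a sequence of designs and measures $\pi$ with $h\to0$ and $d(\pi)=o(r_\nu)$. Lemma 5.1 would then imply $r_\nu+r_\pi=O(h)$, and hence $d(\pi)=o(h)$. In particular $Q_\nu(h^{1/2})\to0$, so $\nu$ has no atoms.

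The same lemma gives $\psi_\pi\to\psi_\nu$ in $L^2(F)$. These functions are monotone and constant on either side of a fixed interval, and the limit is continuous. The convergence is therefore uniform.

Choose $W$ as in Lemma 5.3. Lemmas 5.2 and 5.3 give
$$\liminf h^{-2}E(\bar\lambda_\nu-\bar\mu_\pi)'W>0 .$$
On the other hand, $W=\Pi W$ and $\|W\|_2=O(h)$. By (5.1) this expectation is $o(h^2)$, which is a contradiction. □

Point masses must be excluded, since a single regression quantile is itself an *M*-estimator.

COROLLARY 5.1. *Under the conditions of Theorem 5.1, including $2\le p\le h_0n$, the following hold.*

(a) *The distances in Theorem 5.1 have exact order $p/n$ if $\nu$ has a square integrable density, and exact order $(p/n)^{3/4}$ if $\nu$ has an atom.*

(b) *There is a sequence $\pi_n\in\mathcal P$ with $|\Pi(\lambda_\nu-\mu_{\pi_n})|=o_p((p/n)^{1/2})$ if and only if $p/n\to0$.*

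PROOF. In the two cases of (a), $Q_\nu(\varepsilon)$ has exact order $\varepsilon$ and $1$ respectively. If $h\to0$, take $\pi_n=\nu$ in (b). Otherwise $d(\pi_n)$ is bounded away from zero along a subsequence, and bounded convergence rules out convergence in probability. □

Every intermediate exponent occurs as well. A Cantor measure of dimension $s\in(0,1)$ has $Q_\nu(\varepsilon)$ of order $\varepsilon^s$, and so gives the order $(p/n)^{(3+s)/4}$.

The competing scores in Theorem 5.1 may depend on $n$, the design and $F$, so any non-random scale that keeps the score in the class is covered. Scores depending on the responses, such as those with an estimated scale, are not covered. Nor do the results address untrimmed weights or ratios $p/n$ above $h_0$.
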